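\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\ls}{\log^{*}}

\begin{document}

\title{An Invertibility Criterion for EGARCH$(p,q)$\\ without Sign Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A heteroscedastic model is invertible if its volatility recursion, run with the true parameters from a wrong initial value, recovers the volatility. For EGARCH$(1,1)$ with $\beta>0$ and $\gamma\ge|\delta|$, \citet{S} showed that the sign of a local Lyapunov exponent $\lambda$ decides this question when $\lambda\neq0$. We give a necessary and sufficient condition for every order, with no sign restrictions and including $\lambda=0$. It covers all stationary first-order models with $\beta\ne0$ and almost all stationary models of each higher order. Besides $\lambda$, it involves the impulse responses of the log-volatility to positive and to negative shocks. If both responses are positive, the model is invertible exactly when $\lambda\le0$. If only one is, it is invertible exactly when $\lambda<0$. If neither is, it is never invertible. In the middle case with $\lambda<0$ the error vanishes exponentially fast almost surely, yet the probability of a large error at time $t$ is $\kappa^{(1+o(1))\ls t}$, where $\ls$ is the iterated logarithm and $\kappa$ is explicit.
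\end{abstract}

\textit{JEL classification:} C22, C58.

\section{Introduction}

In the models that descend from \citet{E} and \citet{B}, the returns are $y_t=\sigma_t\eps_t$, with i.i.d.\ innovations $\eps_t$ and a volatility $\sigma_t$ that is a known function of a few past returns and volatilities. The volatility is not observed. In practice one guesses its first values and feeds the observed returns into the recursion, which produces an approximation $\hat\sigma_t$. Forecasts, residuals and likelihoods are all computed from $\hat\sigma_t$, so one needs to know whether the guess is forgotten. We use the notion of \citet{SM}.

\begin{definition}
A stationary model is \emph{invertible} if, for every initial guess, the approximation based on the true parameters satisfies $\hat\sigma_t^2-\sigma_t^2\to0$ in probability.
\end{definition}

For the EGARCH model of \citet{N} the recursion is strongly nonlinear. \citet{SM} found a sufficient contraction condition for the first-order model. \citet{W} based a stable estimator on it, and \citet{BGKW} extended that approach to other observation-driven models. \citet{MM} gave sufficient conditions for higher orders. \citet{CT} studied local invertibility of nonlinear ARMA models, that is, stability of the recursion linearized at the true path.

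The closest result to ours is that of \citet{S}. For EGARCH$(1,1)$ with $\beta>0$ and $\gamma\ge|\delta|$ (see (\ref{model}) for the notation), he put
\begin{equation}\label{lam1}
\lambda=E\log\left|\beta-\tfrac12(\gamma|\eps_0|+\delta\eps_0)\right|
\end{equation}
and showed that the model is invertible if $\lambda<0$, while for $\lambda>0$ the error has a non-degenerate stationary law. This leaves out the value $\lambda=0$, all higher orders, and the first-order models in which $\beta<0$ or the asymmetry $|\delta|$ exceeds $\gamma$. \citet{W} remarks that the recursion can explode when $\gamma\ge|\delta|$ is dropped.

The purpose of this paper is to settle these cases. We sort the models into three types by the signs of two impulse responses (Definition \ref{types}). The error $\log\hat\sigma_t^2-\log\sigma_t^2$, in its state-space form, then behaves as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
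 & $\lambda<0$ & $\lambda=0$ & $\lambda>0$\\ \hline
Type I & $\to0$ a.s. & $\to0$ in probability, not a.s. & has a stationary law\\ \hline
Type II & $\to0$ a.s., with a $\ls$ tail & \multicolumn{2}{c}{$\to\infty$ in probability}\\ \hline
Type III & \multicolumn{3}{c}{$\to\infty$ with positive probability if the guess is too low}
\end{tabular}
\end{center}
Sorokin's EGARCH theorems concern the two outer cells of the first row, at order $(1,1)$. The other rows show that local invertibility does not imply invertibility, and that a non-invertible model need not have a stationary error. At higher orders we exclude a Lebesgue-null set of parameters. We do not treat the VGARCH model, which is also studied in \citet{S}.

Our analysis of small errors adapts known ideas. Viewing the error as a Markov chain is Sorokin's approach. Treating the logarithm of a small error as a perturbed random walk is standard for random dynamical systems; see \citet{BS}, and \citet{GH} and \citet{GHL} for intermittency at a zero exponent. The martingale estimates are in the style of \citet{L}, and the corrected logarithm of Lemma \ref{H} is taken from \citet{BQ}. Positivity of impulse responses plays a different role for GARCH in \citet{NC}. The main new ingredient is the analysis of large errors, which grow like towers of exponentials.

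Section 2 introduces the error chain and the three types. Section 3 states the results, and Section 4 proves them.

\section{Preliminaries}

\subsection{Stationarity and Invertibility}

\begin{definition}
For $p,q\ge1$, EGARCH$(p,q)$ is the solution of
\begin{equation}\label{model}
y_t=\sigma_t\eps_t,\qquad
\log\sigma_t^2=\alpha+\sum_{i=1}^p(\gamma_i|\eps_{t-i}|+\delta_i\eps_{t-i})+\sum_{j=1}^q\beta_j\log\sigma^2_{t-j}.
\end{equation}
\end{definition}
Put $m=\max(p,q)$ and set the missing coefficients to zero. When $m=1$ we drop the indices.

\begin{condition}\label{stat}
The polynomial $1-\sum_j\beta_jz^j$ is not constant and has no zero in $|z|\le1$.
\end{condition}
Under this condition and $E|\eps_0|<\infty$, equation (\ref{model}) has a unique stationary solution, and $\sigma_t$ always denotes it. The approximation starts from a constant $\hat\sigma_t=\varsigma>0$ for $1-m\le t\le0$. For $t\ge1$ it follows the second equation in (\ref{model}), with $\hat\sigma_u$ in place of $\sigma_u$ and $y_u/\hat\sigma_u$ in place of $\eps_u$. Let
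$$
d_t=\log\hat\sigma_t^2-\log\sigma_t^2,\qquad \varphi(d)=e^{-d/2}-1,\qquad
u_{j,t}=\beta_jd_t+(\gamma_j|\eps_t|+\delta_j\eps_t)\varphi(d_t).
$$
Then $d_t=\sum_{j\le m}u_{j,t-j}$ for $t\geq1$. Define $x_t\in\R^m$ by $x_t^{(1)}=d_t$ and $x_t^{(i)}=\sum_{j=i}^mu_{j,t+i-1-j}$ for $i\ge2$. This gives
\begin{equation}\label{chain}
x_{t+1}=Bx_t+|\eps_t|\,\varphi(d_t)\,v_{s_t},\qquad d_t=\mathbf e^\top x_t .
\end{equation}
Here $s_t$ is the sign of $\eps_t$, $v_\pm=(\gamma_i\pm\delta_i)_{i\le m}$, $\mathbf e$ is the first basis vector, and $(Bx)^{(i)}=\beta_ix^{(1)}+x^{(i+1)}$ with $x^{(m+1)}=0$. The spectral radius $\rho$ of $B$ lies in $(0,1)$. From the form of $B$,
\begin{equation}\label{obs}
\text{for every $x\neq0$ there is $0\le j<m$ with }\mathbf e^\top B^jx\ne0 .
\end{equation}
The vector $x_0$ is independent of $\{\eps_t\}_{t\ge0}$, so $\{x_t\}$ is a Markov chain, and $0$ is absorbing. We write $P_x$, $E_x$ when $x_0=x$. Since $(\sigma_t,\eps_t)$ is stationary, the model is invertible if and only if $x_t\to0$ in probability for every $\varsigma$.

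Linearizing (\ref{chain}) at zero gives the i.i.d.\ matrices $A_t=B-\frac12|\eps_t|v_{s_t}\mathbf e^\top$. Put $\Pi_n=A_{n-1}\cdots A_0$. The \emph{stability coefficient} is the almost sure limit
$$
\lambda=\lim_{n\to\infty}n^{-1}\log\|\Pi_n\|,
$$
which exists by \citet{FK} and equals (\ref{lam1}) when $m=1$.

Following \citet{S}, we call the model \emph{properly non-invertible} if, on an extended probability space, the recursion for $\hat\sigma_t$ has a stationary solution with $P(\hat\sigma_0=\sigma_0)=0$. Such a solution is understood to be jointly stationary with $\{\eps_t\}$, with $\eps_t$ independent of $\{(\eps_{u-1},\hat\sigma_u)\}_{u\le t}$.

\subsection{Three types of models}

The numbers $\psi_k^\pm=\mathbf e^\top B^{k-1}v_\pm$, $k\ge1$, are the impulse responses of the model:
$$
\log\sigma_t^2=\mathrm{const}+\sum_{k\ge1}\psi_k^{s_{t-k}}|\eps_{t-k}|,\qquad
\sum_{k\ge1}\psi^\pm_kz^k=\frac{\sum_i(\gamma_i\pm\delta_i)z^i}{1-\sum_j\beta_jz^j}.
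$$

\begin{definition}\label{types}
The response $\psi^s$ is \emph{positive} if $\inf_k\psi^s_k/\|B^{k-1}\|>0$. It is \emph{adverse} if there is an index $k_s$ such that $\psi^s_{k_s}<0$ and $\psi_k^s>0$ for all $k<k_s$. The model is of \emph{type I} if neither response is adverse, of \emph{type II} if one is positive and one is adverse, and of \emph{type III} if neither is positive.
\end{definition}

\section{Main Results}

We need two more conditions. The first is the regularity condition of \citet{S}.

\begin{condition}\label{reg}
$E\eps_0=0$, $E\eps_0^2=1$, and $\eps_0$ has a continuous, strictly positive density $g$ such that $(1+|y|)g(y)$ is bounded.
\end{condition}

\begin{condition}\label{gen}
If $m=1$, then $(\gamma,\delta)\neq(0,0)$. If $m\ge2$, then each response is positive or adverse, and $v_{s_0},Bv_{s_1},\dots,B^{m-1}v_{s_{m-1}}$ are linearly independent for every choice of signs $s_0,\dots,s_{m-1}$.
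\end{condition}

For each $(p,q)$, Condition \ref{gen} holds for Lebesgue-almost every parameter vector satisfying Condition \ref{stat} (Lemma \ref{generic}). Under it, a model has exactly one type. Conditions \ref{stat}, \ref{reg} and \ref{gen} are assumed in all results below except Lemma \ref{generic}.

\subsection{Invertibility criteria}

\begin{theorem}[Criterion for EGARCH$(p,q)$]\label{main}
The model is invertible if and only if it is of type I with $\lambda\le0$, or of type II with $\lambda<0$.
\end{theorem}

This follows from a description of the error for each type.

\begin{theorem}[Type I]\label{T1}
Let the model be of type I, and let $x\ne0$ and $\mu>0$.

i) If $\lambda<0$, then $t^{-1}\log|x_t|\to\lambda$ $P_x$-a.s.

ii) If $\lambda=0$, then $x_t\to0$ in $P_x$-probability, but $\limsup_t|x_t|=\infty$ a.s. There are $c,C>0$ such that, for all large $n$,
$$
c\sqrt n\le\sum_{t\le n}P_x(|x_t|>\mu)\le C\sqrt n .
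$$

iii) If $\lambda>0$, the model is properly non-invertible. The chain has a unique invariant law $\pi$ on $\R^m\setminus\{0\}$, and $n^{-1}\sum_{t<n}I\{x_t\in F\}\to\pi(F)$ $P_x$-a.s.\ for every Borel set $F$.
\end{theorem}

Let $\ls t$ be the number of times the logarithm must be applied to $t$ to obtain a number not exceeding $1$.

\begin{theorem}[Type II]\label{T2}
Let the model be of type II, and let $x\ne0$ and $\mu>0$. Let $\kappa$ be the probability that $\eps_0$ has the sign whose response is adverse.

i) If $\lambda<0$, then $t^{-1}\log|x_t|\to\lambda$ $P_x$-a.s. There is $c>0$ such that, as $t\to\infty$,
\begin{equation}\label{rate}
c\,\kappa^{\ls t}\le P_x(d_t>\mu)\le P_x\Big(\sup_{u\ge t}|x_u|>\mu\Big)\le\kappa^{(1-o(1))\ls t}.
\end{equation}

ii) If $\lambda\ge0$, then $|x_t|\to\infty$ in $P_x$-probability. The model is neither invertible nor properly non-invertible.
\end{theorem}

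\begin{theorem}[Type III]\label{T3}
Let the model be of type III, with any value of $\lambda$. If $\mathbf e^\top x<0$, then $P_x(|d_t|\to\infty)>0$.
\end{theorem}

In case i) of Theorem \ref{T2}, the last time at which the error exceeds $\mu$ is finite almost surely. By (\ref{rate}), its mean is infinite, and remains so after any fixed number of logarithms is taken.

\subsection{The first-order model}

For $m=1$ we have $\psi_k^\pm=\beta^{k-1}(\gamma\pm\delta)$. Type I means $\beta>0$ and $\gamma\ge|\delta|$. Type II means $\beta>0$ and $|\gamma|<|\delta|$. Type III means $\beta<0$ or $\gamma\le-|\delta|$. The excluded model $\gamma=\delta=0$ is trivially invertible.

\begin{corollary}
Let $0<|\beta|<1$ and $(\gamma,\delta)\ne(0,0)$. EGARCH$(1,1)$ is invertible if and only if $\beta>0$ and either
$$
\gamma\ge|\delta|\ \text{ and }\ \lambda\le0,\qquad\text{or}\qquad|\gamma|<|\delta|\ \text{ and }\ \lambda<0 .
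$$
\end{corollary}

Every cell of the table in the Introduction occurs. Indeed, multiplying $(\gamma,\delta)$ by $h>0$ preserves the type, and by (\ref{affine}) below, $\lambda$ moves continuously from $\log|\beta|<0$ to $+\infty$ as $h$ runs over $(0,\infty)$. Note also that changing the signs of $\beta,\gamma,\delta$ leaves every $|A_t|$ unchanged but turns type I into type III. So no criterion based on the size of the linearized error can decide invertibility.

As an example, take Gaussian innovations and $\beta=0.98$, $\gamma=0.1$, $\delta=-0.15$. Then $EA_0^2<0.9$, so $\lambda<0$. The model is of type II and invertible, and $P_x(|d_t|>\mu)=2^{-(1+o(1))\ls t}$. This is an asymptotic statement, and the constant $c$ in (\ref{rate}) may be very small.

\section{Proofs}

\subsection{Markov chain foundations}

By Lemma \ref{neg}, the chain a.s.\ stays in $\X=\R^m\setminus\{0\}$ when started there. We take $\X$ as the state space, so compact sets are bounded away from $0$. We use the following facts from \citet{MT}. Part (a) is their Theorem 18.2.2 combined with a first-entrance decomposition, and part (b) follows from their Theorems 9.1.3, 10.0.1 and 17.0.1.

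\begin{theorem}\label{MT}
Consider a $\phi$-irreducible chain on $\X$ for which compact sets are petite.

(a) If there is no invariant probability, then $P_x(x_t\in K)\to0$ for all $x$ and all compact $K$.

(b) Suppose that there is an invariant probability $\pi$ and that, from every starting point, almost every path visits some compact set infinitely often. Then the chain is positive Harris, $\pi$ is unique, and the strong law for bounded functions holds from every starting point.
\end{theorem}

Fix a norm $|\cdot|$ on $\R^m$ with $b:=\|B\|<1$ and $|\mathbf e^\top x|\le|x|$, and let $V=\max|v_\pm|$. The letters $c,C$ denote positive constants, which may depend on the model and on quantities fixed earlier in the argument. Choose $\eta>0$ so that
$$
\psi_k^s\ge2\eta\|B^{k-1}\|\ \ (k\ge1)\ \text{ if $\psi^s$ is positive},\qquad
|\psi_k^s|\ge2\eta\ \ (k\le k_s)\ \text{ if $\psi^s$ is adverse},
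$$
and put $\Gamma_s(r)=\{x:|x-rv_s|<\eta r\}$. If $v_s\neq0$, then $|x|\ge\eta r$ on $\Gamma_s(r)$.

\begin{lemma}\label{irr}
Let the model be of type I or II.

(a) For $D,\mu>0$ and every large $n$, $\inf_{|x|\le D}P_x(|x_n|\le\mu)>0$.

(b) Let $K$ be compact, $R>0$ and $v_s\neq0$. There are $n$ and $c$ such that, from any $x\in K$, the chain enters $\bigcup_{r\ge R}\Gamma_s(r)$ within $n$ steps with probability at least $c$.

(c) The chain is $\phi$-irreducible and compact sets are petite.
\end{lemma}

\textbf{Proof.} Part (a) holds because zero innovations give $x_n=B^nx$, the state $x_n$ is continuous in $(x,\eps_0,\dots,\eps_{n-1})$, and $g>0$.

Suppose an open set $O$ can be reached from every $x\in\X$ by some choice of innovations. The probability of hitting $O$ within $n$ steps is lower semicontinuous in $x$ and positive for large $n$. So for some $n$ it is bounded below on $K$.

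Let $\psi^{s'}$ be a positive response. By (\ref{obs}), zero innovations lead to a state with $d\neq0$. If $d>0$, then $\varphi(d)<0$, and a large innovation of sign $s'$ makes the next $d$ negative. From a state $y$ with $d<0$ we can move to $By+rv_s$ for any $r>0$. This proves (b).

Next take $s=s'$ and $r=1/|B^kv_{s'}|$, and add $k$ zero innovations. This shows that we can reach every neighbourhood of a fixed limit point $x^*$ of $B^kv_{s'}/|B^kv_{s'}|$. Note that $\mathbf e^\top x^*\ge2\eta/V>0$. With innovations of sign $s'$ and sizes $\xi_0,\dots,\xi_{m-1}$,
$$
x_m=B^mx+\sum_{j<m}\xi_j\varphi(d_j)B^{m-1-j}v_{s'} .
$$
Since $d_j$ depends only on $x$ and $\xi_0,\dots,\xi_{j-1}$, the Jacobian of $\xi\mapsto x_m$ is $\pm\det(v_{s'},\dots,B^{m-1}v_{s'})\prod_j\varphi(d_j)$. If $d_j\ne0$, then $d_{j+1}$ is a non-constant affine function of $\xi_j$. So at $x=x^*$ the Jacobian is nonzero for suitable $\xi_j>0$. Apply the inverse function theorem to $(x,\xi)\mapsto(x,x_m)$. It gives a ball $U$ such that $P_x(x_m\in\cdot)\ge c\,\mathrm{Leb}(\cdot\cap U)$ for all $x$ near $x^*$. This proves (c). $\Box$

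\medskip
Small errors are measured with the function $H$ of Lemma \ref{H}, which satisfies $\log|x|\le H(x)\le\log|x|+C$. By that lemma, the \emph{level} $\ell=\max(-H,0)$ satisfies, for all $x\in\X$,
\begin{equation}\label{level}
E_xe^{|\ell(x_1)-\ell(x)|/2}\le C,\qquad|E_x\ell(x_1)-\ell(x)+\lambda|\le Ce^{-\ell(x)/4}.
\end{equation}
For small $a>0$, put $W(x)=e^{aH(x)}$ if $|x|\le1$ and $W(x)=|x|^a$ otherwise. Then $|x|^a\le W(x)\le C|x|^a$.

\begin{lemma}\label{local}
Let the model be of type I or II, and let $a>0$ be small.

(a) Let $\lambda<0$. There is $\varrho<1$ such that, for every small $r_0>0$, we have $E_xW(x_1)\le\varrho W(x)$ when $|x|\le r_0$. For each $D$ there are $n,c$ such that
\begin{equation}\label{capture}
P_x(|x_t|<r_0\text{ for all }t\ge n,\ x_t\to0)\ge c,\qquad|x|\le D .
\end{equation}
Moreover, $t^{-1}\log|x_t|\to\lambda$ a.s.\ on $\{\liminf_t|x_t|<\infty\}$.

(b) If $\lambda>0$, then $\sup_tE_x|x_t|^{-a}<\infty$ for every $x\in\X$.
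\end{lemma}

\textbf{Proof.} (a) For $|x|\le1$, Lemma \ref{H} and Taylor's formula give
$$
E_xW(x_1)\le E_xe^{aH(x_1)}+E_x|x_1|\le(1+a\lambda+Ca^2+C|x|^{1/4})W(x)+C|x| .
$$
This proves the drift inequality. So $\varrho^{-t}W(x_t)$, stopped on leaving $\{|x|<r_0\}$, is a nonnegative supermartingale. If $|x|$ is small enough, then with probability at least $1/2$ the chain never leaves this set and tends to $0$. Lemma \ref{irr}(a) now gives (\ref{capture}). By L\'evy's zero--one law, $x_t\to0$ a.s.\ on $\{\liminf|x_t|<\infty\}$. On that event, (\ref{level}) and the strong law for martingales give $\ell(x_t)/t\to-\lambda$.

(b) In the same way, (\ref{level}) gives $E_xe^{a\ell(x_1)}\le\varrho e^{a\ell(x)}+C$ on $\X$ for some $\varrho<1$. Iterate, and use $|x|^{-a}\le Ce^{a\ell(x)}$. $\Box$

\subsection{Proof of Theorem \ref{T1}}

\textbf{Step 1.} We show that large errors are short-lived. Put $Y_0=Z_0=|x|$ and
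$$
Y_{t+1}=bY_t+V|\eps_t|,\qquad Z_{t+1}=bZ_t+V|\eps_t|e^{Y_t/2}.
$$
In type I we have $0\le\psi_k^\pm\le Vb^{k-1}$. Since $\varphi>-1$,
$$
d_t=\mathbf e^\top B^tx+\sum_{k<t}\psi_{t-k}^{s_k}|\eps_k|\varphi(d_k)\ge-Y_t .
$$
Hence $|\varphi(d_t)|\le e^{Y_t/2}$ and $|x_t|\le Z_t$. The variables $U_t=\log^+|\eps_t|+Y_t/2$ are bounded in $L^2$. So, outside an event of probability $O(1/R)$, we have $U_{t-1-k}\le R+\frac k2\log(1/b)$ for all $k<t$, and then $Z_t\le|x|+Ce^R$. Thus $\{|x_t|\}$ is bounded in probability. In particular $\liminf|x_t|<\infty$ a.s., and Lemma \ref{local}(a) gives i).

The one-step drift of $Y^2$ is at most $C_1-cY^2$. The drift of $\log(1+Z)$ is at most $Y/2+C$, and it tends to $\log b$ as $Z\to\infty$, uniformly for bounded $Y$. Take $M=(C_1+2)/\log(1/b)$. For large $D$, the function $Y^2+M\log(1+Z)$ then has drift at most $-1$ on $\{Z>D\}$. Therefore
\begin{equation}\label{return}
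E_x\inf\{t\ge0:|x_t|\le D\}\le C(1+|x|^2),\qquad x\in\X .
\end{equation}

\textbf{Step 2.} Let $\lambda>0$. By Step 1 and Lemma \ref{local}(b), the laws of $x_t$ are tight in $\X$. The chain is Feller, so it has an invariant law $\pi$ on $\X$. Tightness also implies that almost every path visits some compact set infinitely often, so Theorem \ref{MT}(b) applies.

By (\ref{obs}), $d_j\neq0$ for some $j<m$. Also, $d_t\neq0$ implies $d_{t+1}\ne0$ a.s., because either $\psi_1^\pm\neq0$, or $m=1$ and $\beta\ne0$. Hence $\pi(d=0)=0$. Take a two-sided stationary version of $(x_t,\eps_t)$ and put $\hat\sigma_t^2=\sigma_t^2e^{d_t}$. This proves iii).

\textbf{Step 3.} Let $\lambda=0$. By Lemma \ref{crit}(a) and bounded convergence, an invariant probability $\pi$ on $\X$ would satisfy $\int_{|x|\le D}|x|\,d\pi=0$ for all $D$, which is impossible. Theorem \ref{MT}(a) gives $P_x(\mu\le|x_t|\le D)\to0$. With Step 1, $x_t\to0$ in probability.

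For the upper bound take $D\ge\max(|x|,1)$ as in (\ref{return}). The expected number of $t\le n$ with $\mu<|x_t|\le D$ is $O(\sqrt n)$ by Lemma \ref{crit}(a). If $|y|\le D$, then $E_y|x_1|^2\le C|y|$. So by (\ref{return}), the excursion above $D$ that may begin right after a visit to $y$ contributes at most $C|y|$ to the expected count. Summing with Lemma \ref{crit}(a) again gives $O(\sqrt n)$.

Let $\ell_*$ be as in Lemma \ref{crit}. By Lemma \ref{irr}(b), from any state with $\ell\le\ell_*$ the chain is in $\{|x|>\mu\}$ within a bounded number of steps with probability at least $c$. The lower bound now follows from Lemma \ref{crit}(b). By Lemma \ref{crit}(c), the set $\{\ell\le\ell_*\}$ is visited infinitely often. Since $\mu$ is arbitrary, $\limsup|x_t|=\infty$ a.s. $\Box$

\subsection{Proof of Theorem \ref{T2}}

A large error in the direction of a positive response decays slowly. One in the direction of an adverse response is exponentiated. The next lemma, which holds for all types, makes this precise.

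\begin{lemma}\label{cone}
(a) (Descent.) Let $\psi^s$ be positive, $r\ge M\ge1$ and $x\in\Gamma_s(r)$. Put $T=\max\{t:r\|B^t\|\ge M\}$. Then $T+1>\log(r/M)/\log(1/\rho)$, and with $P_x$-probability at least $1-C_0/M$,
$$
d_t\ge\tfrac12\eta Mb^{t-T}\quad(0\le t\le T),\qquad|x_T|\le C_0M .
$$
The constant $C_0$ depends only on the model.

(b) (Ascent.) Let $\psi^s$ be adverse, $k=k_s$, $r$ large and $x\in\Gamma_s(r)$. With $P_x$-probability at least $1-C/r$, we have $|d_t|\ge\eta r/2$ for $t<k$, and $x_k\in\Gamma_{s_{k-1}}(r')$ for some $r'$ with $\eta r'/10\ge\exp(\eta r/10)$.
\end{lemma}

\textbf{Proof.} We have $|\varphi(d)|\le1$ for $d\ge0$. So, as long as $d_0,\dots,d_{t-1}\ge0$,
\begin{equation}\label{noise}
|x_t-B^tx|\le N_t:=V\sum_{j<t}b^{t-1-j}|\eps_j|,\qquad\text{where } EN_t\le V/(1-b).
\end{equation}

(a) The bound on $T$ follows from $\rho^{T+1}\le\|B^{T+1}\|<M/r$. For $t\le T$,
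$$
\mathbf e^\top B^tx\ge\eta r\|B^t\|\ge\eta Mb^{t-T}.
$$
By Markov's inequality, $N_t\le\frac12\eta Mb^{t-T}$ for all $t\le T$ outside an event of probability $C/M$. Induction with (\ref{noise}) gives the bound on $d_t$. Since $\rho>0$, the Jordan form gives $\|B^T\|\le C\|B^{T+1}\|\le CM/r$. Hence $|x_T|\le CM$.

(b) We have $\mathbf e^\top B^tx\ge\eta r$ for $t<k-1$, and $\mathbf e^\top B^{k-1}x\le-\eta r$. Outside an event of probability $C/r$, we have $N_t\le\eta r/2$ for $t<k$ and $|\eps_{k-1}|\ge1/r$. Then $d_t\ge\eta r/2$ for $t<k-1$, $d_{k-1}\le-\eta r/2$ and $|x_{k-1}|\le Cr$. So $x_k=Bx_{k-1}+r'v_{s_{k-1}}$ with $r'=|\eps_{k-1}|\varphi(d_{k-1})\ge(e^{\eta r/4}-1)/r$. For large $r$ this gives the claim. $\Box$

\medskip
\textbf{Step 1.} We claim that for any $\lambda$, any compact $K$, any $\mu>0$ and all large $t$,
\begin{equation}\label{long}
P_x(d_u>\mu\text{ whenever }C\ls t\le u\le t)\ge c\,\kappa^{\ls t},\qquad x\in K .
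\end{equation}
Let $s$ be the sign with the adverse response, and fix a large $R$. By Lemma \ref{irr}(b), with probability at least $c$ the chain enters some $\Gamma_s(r)$, $r\ge R$, within a bounded time. Put $j=\ls t+2$. Require $j$ successive ascents, of which the first $j-1$ end with the sign $s$ and the last with the other sign. Define $R_0=R$ and $\eta R_{i+1}/10=\exp(\eta R_i/10)$. The sum $\sum_i1/R_i$ is small, so these ascents have probability at least
$$
(1-\kappa-C/R)\prod_{i<j-1}(\kappa-C/R_i)\ge c\,\kappa^j .
$$
They take $jk_s$ steps and end in $\Gamma_{-s}(r)$ with $r\ge c\exp(e^t)$. Apply Lemma \ref{cone}(a) with a fixed $M>\max(1,2C_0,2\mu/\eta)$. With probability at least $1/2$, $d_u$ then stays above $\mu$ for more than $t$ steps. This proves (\ref{long}), and with it the lower bound in (\ref{rate}).

Now take $\mu>\max_K|x|$. After each visit to $K$, with conditional probability at least $c\kappa^{\ls t}$ there are at most $C\ls t$ further visits in the next $t$ steps. Comparison with a geometric law gives, for large $t$ and all $x\in\X$,
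\begin{equation}\label{visits}
E_x\#\{u\le t:x_u\in K\}\le C\kappa^{-\ls t}\ls t\le Ct^{1/4}.
\end{equation}
So there is no invariant probability on $\X$, and the model is not properly non-invertible. By Theorem \ref{MT}(a),
\begin{equation}\label{null}
P_x(x_t\in K)\to0\quad\text{for every compact }K .
\end{equation}

\textbf{Step 2.} We prove ii). For $\lambda>0$, combine (\ref{null}) with Lemma \ref{local}(b).

Let $\lambda=0$, and take $L_n=\ell(x_{nm})$, $\ell_*$ and $\tau$ from Lemma \ref{crit}. It suffices to show that $P_x(L_n>\ell_*)\to0$ for all $x$. Indeed, (\ref{null}) then gives $|x_{nm}|\to\infty$ in probability, and conditioning on $x_j$, $j<m$, covers the other times.

Call $u$ an \emph{entrance} if $L_{u-1}\le\ell_*<L_u$. If $L_n>\ell_*$, then either $\tau>n$, which has vanishing probability, or there is a last entrance $n-i\le n$. By (\ref{level}),
\begin{equation}\label{over}
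P_x(u\text{ is an entrance},\ L_u>\ell_*+h)\le Ce^{-h/2}.
\end{equation}
By (\ref{null}) and (\ref{over}), for fixed $i$ the probability that $n-i$ is an entrance tends to $0$.

Next consider the window of times $n-i$ with $k\le i<2k$, for large $k$. By Lemma \ref{crit}(d), each entrance is followed by a return to $\{\ell\le\ell_*\}$ that lies in a fixed compact set with conditional probability at least $1/2$. All these returns, except perhaps the last, fall in the window. By (\ref{visits}), the expected number of entrances in the window is therefore at most $Ck^{1/4}$. Use (\ref{over}) with $h=4\log k$, and then Lemma \ref{crit}(c). The probability that $L_n>\ell_*$ with the last entrance in the window is at most
$$
Ck\cdot k^{-2}+Ck^{1/4}\cdot k^{-1/3}\log k ,
$$
uniformly in $n$. This is summable over dyadic $k$, so $P_x(L_n>\ell_*)\to0$. Non-invertibility follows as explained in Section \ref{last}.

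\textbf{Step 3.} From now on $\lambda<0$. We construct a set $S$, visited only finitely often, outside which $W$ contracts. Fix $\zeta\in(0,1)$ with $b+\zeta V<1$, and $\chi\in(0,1-\kappa)$. Fix $M\ge\max(1,2/\eta,2C_0/\chi)$.

Call a state $y$ \emph{active} if $\varphi(\mathbf e^\top y)\ge1+\zeta|y|$. Active states have $\mathbf e^\top y<-1$. At any other state, $E_y|x_1|\le(b+\zeta V)|y|+V$. Take $r_0<\min(1,\mu,|x|)$ small and $D\ge\max(1,|x|,C_0M)$ large, and put
$$
K=\{r_0\le|y|\le D\},\qquad S=K\cup\{\text{active states}\}.
$$
We have $W(y)\le C+|y|^a$ everywhere and $W(y)=|y|^a$ for $|y|>D$. So Jensen's inequality and Lemma \ref{local}(a) give, for some $\varrho<1$,
\begin{equation}\label{drift}
E_yW(x_1)\le\varrho W(y),\qquad y\notin S .
\end{equation}

Let $s$ now denote the sign with the positive response. Suppose that $y$ is active, $s_0=s$ and $|\eps_0|\ge\max(M,1/(\eta\zeta))$. Then $x_1\in\Gamma_s(r)$ with $r=|\eps_0|\varphi(\mathbf e^\top y)\ge M$. With probability at least $1-\chi/2$, the descent of Lemma \ref{cone}(a) follows. It meets no active state, visits $K$ a bounded number of times, and ends in $K$.

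Combine this with (\ref{capture}). From every state of $S$, with probability at least $c$, there are at most $C$ further visits to $S$. Hence the total number $\mathcal N$ of visits to $S$ satisfies
\begin{equation}\label{geom}
P_x(\mathcal N>n)\le Ce^{-cn}.
\end{equation}
Let $0=\tau_1<\tau_2<\dots$ be the times of these visits, with $\tau_{\mathcal N+1}=\infty$. By (\ref{drift}), $\varrho^{-(t-\tau_i-1)}W(x_t)$ is a supermartingale from time $\tau_i+1$ until time $\tau_{i+1}$. Thus $x_t\to0$ a.s., and Lemma \ref{local}(a) gives the almost sure rate.

\textbf{Step 4.} It remains to prove the upper bound in (\ref{rate}). Call $y$ \emph{strong} if $\varphi(\mathbf e^\top y)\ge Q(1+|y|)$, where $Q\geq1$. Strong states are active. At a strong state, the argument of Step 3 needs only $s_0=s$ and $|\eps_0|\ge\max(M,1/\eta)/Q$. Fix $Q$ so large that this has probability at least $1-\kappa-\chi/2$. Then, from a strong state, the probability of meeting another strong state strictly before the next visit to $K$ is at most $\kappa+\chi$.

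Put $w(y)=1+|y|+|\varphi(\mathbf e^\top y)|$, so that $E_yW(x_1)\le Cw(y)^a$. Fix a large constant $J$, and for an integer $j$ consider three events.
\begin{itemize}
\item[(A)] $\mathcal N\le Jj$.
\item[(B)] There are no times $u_0<\dots<u_j$ at strong states such that $K$ is not visited in $(u_0,u_j]$.
\item[(C)] $\varrho^{-(t-\tau_i-1)}|x_t|^a\le e^{Jj}w(x_{\tau_i})^a$ for all $i\le\min(\mathcal N,Jj)$ and all finite $t\in(\tau_i,\tau_{i+1}]$.
\end{itemize}
Event (A) fails with probability at most $Ce^{-cJj}$, by (\ref{geom}). Event (B) fails with probability at most $E_x\mathcal N\,(\kappa+\chi)^j$, by the strong Markov property. Event (C) fails with probability at most $CJje^{-Jj}$, by the maximal inequality. So all three hold outside an event of probability $C(\kappa+\chi)^j$.

Assume that they hold, and let $z_i=1+|x_{\tau_i}|$. We always have $w(x_{\tau_i})\le2e^{z_i}$, and $w(x_{\tau_i})\le(Q+1)z_i$ if the state is not strong. By (C),
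$$
z_{i+1}\le e^{Cj}e^{z_i}\ \text{ at a strong state},\qquad z_{i+1}\le e^{Cj}z_i\ \text{ otherwise}.
$$
At a visit to $K$ we have $z_i\le1+D$. By (B), the first inequality is used at most $j+1$ times before the next visit to $K$. By (A), the product of all the factors $e^{Cj}$ is at most $\Lambda=e^{CJj^2}$. For $z\ge\Lambda$ we have $4\Lambda e^z\le e^{4z}$. Hence $4z_i$ is at most the $(j+1)$-fold exponential of $4\Lambda(1+D)$, and
$$
\ls\max_iz_i\le j+\ls j+C .
$$
If $\tau_i<t\le\tau_{i+1}$ and $|x_t|\ge r_0$, then (C) gives $t-\tau_i\le C(j+z_i)$. This applies in particular to $t=\tau_{i+1}$ when that time is finite. So the last time $\Theta$ at which $|x_t|\ge r_0$ satisfies $\Theta\le CJj(j+\max_iz_i)$, and $\ls\Theta\le j+\ls j+C$.

Take $j=\lfloor(1-\chi)\ls t\rfloor$. For large $t$ the last bound forces $\Theta<t$. Therefore
$$
P_x\Big(\sup_{u\ge t}|x_u|>\mu\Big)\le C(\kappa+\chi)^{(1-\chi)\ls t}.
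$$
Since $\chi$ can be arbitrarily small, (\ref{rate}) follows. $\Box$

\subsection{Proofs of Theorems \ref{T3} and \ref{main}}\label{last}

\textbf{Proof of Theorem \ref{T3}.} Suppose first that both responses are adverse. Since $\varphi(d_0)>0$, for any $R$ we have $x_1\in\bigcup_{r\ge R}\Gamma_+(r)$ with positive probability. Lemma \ref{cone}(b) can then be applied indefinitely, whatever signs occur. For large $R$ the failure probabilities sum to less than $1$. If no ascent fails, $|d_t|\to\infty$.

In the only other case, $m=1$, $v_{-s}=0$ and $\psi^s$ is adverse. Then either $v_s<0$, or $v_s>0$ and $\beta<0$. In the latter situation, $x_t>0$ implies $x_{t+1}\le\beta x_t$. So from any $x<0$, a large innovation of sign $s$ takes the chain below any given level in one or two steps.

Now start at $x=-r$ with $r$ large. Let $n=\lfloor c\log r\rfloor$, with $c$ so small that $|\beta|^n\ge r^{-1/4}$. Let $\theta$ be the first time with $x_t<0$ and $s_t=s$. The bound (\ref{noise}) holds for $t\le\theta$. Outside an event of probability $Cr^{-c'}$, for some $c'>0$, we have $N_t\le r^{1/2}$ and $|\eps_t|\ge1/r$ for all $t\le n$, and $s_t=s$ for some even $t\le n$. Then, up to time $\min(\theta,n)$, $x_t$ has the sign of $\beta^tx$ and $r^{1/2}\le|x_t|\le2r$. Hence $\theta\le n$, and $x_{\theta+1}$ has the sign of $v_s$ and modulus at least $\exp(r^{1/3})$. So the chain passes below $-r^2$ by time $\theta+2$, with $|x_t|\ge r^{1/2}$ throughout. Iterating, the failure probabilities again sum to less than $1$. $\Box$

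\medskip
\textbf{Proof of Theorem \ref{main}.} Condition on $x_0$. In the two cases listed, Theorems \ref{T1} and \ref{T2} give $x_t\to0$ in $P_x$-probability for every $x$, so the model is invertible. In all other cases, Theorems \ref{T1}--\ref{T3} show that $\limsup_n n^{-1}\sum_{t<n}P_x(|x_t|\le1)<1$ whenever $\mathbf e^\top x<0$. (In type I, $\pi(|x|>1)>0$ by Lemma \ref{irr}(b).) For small $\varsigma$ we have $P(d_0<0)>0$, so $x_t$ does not tend to $0$ in probability. $\Box$

\subsection{Auxiliary results}

\begin{lemma}\label{neg}
For all $x\ne0$,
$$
E_x|x_1|^{-1/2}\le C\min(1,|x|)^{-1/2},\qquad E|A_0x|^{-1/2}\le C|x|^{-1/2}.
$$
If $m\ge2$, then $E|u^\top\Pi_{2m-1}x|^{-1/2}\le C$ for all unit vectors $u,x$.
\end{lemma}

\textbf{Proof.} Condition on the signs $s_t$. The variables $\xi_t=|\eps_t|$ are then independent, with densities at most $C/(1+y)$. For real $y,z$, not both zero,
\begin{equation}\label{affine}
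E|y+\xi_0z|^{-1/2}\le C\max(|y|,|z|)^{-1/2}.
\end{equation}
If $|z|\ge|y|$, this holds because the density is bounded. If $0<|z|<|y|$, it holds because the density of $\xi_0z/y$ on $[-3/2,-1/2]$ is bounded uniformly in $y,z$. Choosing a suitable coordinate extends (\ref{affine}) to vectors $y,z$.

The first two bounds follow. For $m=1$ use $|Bx|=|\beta||x|$. For $m\ge2$ use $v_\pm\neq0$, $|Bx|+|\mathbf e^\top x|\ge c|x|$ and $|\varphi(d)|\ge c\min(1,|d|)$.

Let $m\geq2$. The polynomial $F(\xi)=u^\top\Pi_{2m-1}x$ is affine in each $\xi_t$. By (\ref{affine}) and induction on the number of variables, $E|F|^{-1/2}\le C\|F\|^{-1/2}$, where $\|F\|$ is the largest modulus of a coefficient. By compactness it remains to show that $F$ is never the zero polynomial.

Let $F_t=\mathbf e^\top\Pi_tx$. By (\ref{obs}), $F_j(0)\neq0$ for some $j<m$. The coefficient of $\xi_t$ in $F_{t+1}$ is $-\psi_1^{s_t}F_t/2$, and $\psi_1^\pm\ne0$. Hence
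\begin{equation}\label{poly}
F_t\not\equiv0\ \text{ for }t\ge m-1,\qquad F_m\text{ is not constant}.
\end{equation}
By Condition \ref{gen} there is $k<m$ such that $u^\top B^kv_{s_t}\ne0$ for $t=2m-2-k$. Set the variables after $\xi_t$ to zero. The coefficient of $\xi_t$ in $F$ is then $-F_t\,u^\top B^kv_{s_t}/2\not\equiv0$. $\Box$

\begin{lemma}\label{H}
The coefficient $\lambda$ is finite. There is a continuous function $H$ on $\X$ such that $\log|x|\le H(x)\le\log|x|+C$ and, for $|x|\le1$,
$$
E_xe^{|H(x_1)-H(x)|/2}\le C,\qquad|E_xH(x_1)-H(x)-\lambda|\le C|x|^{1/4}.
$$
The function $\ell=\max(-H,0)$ satisfies (\ref{level}).
\end{lemma}

\textbf{Proof.} We first construct $H$ with
\begin{equation}\label{harm}
EH(A_0x)=H(x)+\lambda,\qquad|H(x)-H(y)|\le C|x-y|^{1/4}(|x|^{-1/4}+|y|^{-1/4}).
\end{equation}
We use the inequality $|\log y-\log z|\le4(|y-z|/\min(y,z))^{1/4}$ for $y,z>0$. For $m=1$, take $H=\log|x|$.

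Let $m\ge2$. By Lemma \ref{neg}, $A_0^\top u\ne0$ a.s.\ for each $u\neq0$. So $u\mapsto A_0^\top u/|A_0^\top u|$ defines a Feller chain on the unit sphere, which has an invariant law $\nu$. Write $\Pi=\Pi_{2m-1}$. Invariance, the Cauchy--Schwarz inequality and Lemma \ref{neg} give
$$
\int|u^\top x|^{-1/4}\nu(du)=\int E\big[|\Pi^\top u|^{1/4}|u^\top\Pi x|^{-1/4}\big]\nu(du)\le C|x|^{-1/4}.
$$
Put $H(x)=\int\log|u^\top x|\,\nu(du)+C'$. The last display shows that $H-\log|x|$ is bounded, and gives the second part of (\ref{harm}). Choose $C'$ so that $H\geq\log|x|$. By invariance, $EH(A_0x)=H(x)+\lambda'$ with $\lambda'=\int E\log|A_0^\top u|\,\nu(du)$, which is finite by Lemma \ref{neg}. Thus $H(\Pi_nx)-n\lambda'$ is a martingale with increments bounded in $L^2$, and $n^{-1}\log|\Pi_nx|\to\lambda'$ a.s. Applying this to a basis gives $\lambda'=\lambda$.

Now let $|x|\le1$. Then $|x_1|\le C(1+|\eps_0|)|x|$ and $|x_1-A_0x|\le C|\eps_0||x|^2$. The first bound and Lemma \ref{neg} give the exponential moment. The second bound, (\ref{harm}), the Cauchy--Schwarz inequality and Lemma \ref{neg} give $E_x|H(x_1)-H(A_0x)|\le C|x|^{1/4}$.

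Finally, $\ell=-H+H^+$ and $H^+(y)\le C|y|^{1/4}$, so (\ref{level}) holds for $|x|\le1$. For $|x|>1$ we have $\ell(x)=0$, and (\ref{level}) follows from Lemma \ref{neg}. $\Box$

\begin{lemma}\label{crit}
Let the model be of type I or II with $\lambda=0$, and put $L_n=\ell(x_{nm})$. There is $\ell_*$ such that the following hold with $\tau=\inf\{n\geq0:L_n\le\ell_*\}$.

(a) For all $x\in\X$ and $D$, $\ \sum_{t\le n}E_x\big[|x_t|\,I\{|x_t|\le D\}\big]=O(\sqrt n)$.

(b) For all $x\in\X$, $\ \liminf_nn^{-1/2}\sum_{k<n}P_x(L_k\le\ell_*)>0$.

(c) For all $x\in\X$ and $n\ge1$, $\ P_x(\tau>n)\le C(1+\ell(x))n^{-1/3}$.

(d) There is a compact $K$ such that $P_x(x_{\tau m}\in K)\ge1/2$ whenever $\ell(x)>\ell_*$.
\end{lemma}

\textbf{Proof.} Let $\Delta=L_1-L_0$. Iterating (\ref{level}) gives $E_xe^{|\Delta|/2}\le C$ and $|E_x\Delta|\le Ce^{-\ell(x)/4}$.

We claim that $P_x(\Delta\le-1)\ge c$ when $\ell(x)$ is large. By (\ref{poly}), or directly if $m=1$, we have $P(|\Pi_mx|>R)>0$ for every unit vector $x$ and every $R$. By lower semicontinuity, this probability is bounded below on the unit sphere. For bounded innovations, $|x_m-\Pi_mx|=O(|x|^2)$ as $x\to0$. Taking $R$ large proves the claim.

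Put $G_n=e^{-L_n/8}$. The function $e^{-y/8}-1+y/8$ is nonnegative, and bounded away from zero for $y\le-1$. So, for large $\ell_*$ and $L_0>\ell_*$,
\begin{equation}\label{lamperti}
E_x(G_1-G_0)\ge2cG_0,\qquad|E_x\Delta|\le cG_0,\qquad E_x(L_1^2-L_0^2)\ge c .
\end{equation}
On all of $\X$ we have $|E_x(L_1^2-L_0^2)|\le C$ and $E_x(L_1^4-L_0^4)\le C(1+L_0^2)$. Hence, for fixed $x$, $E_xL_n^2=O(n)$, $E_xL_n^4=O(n^2)$ and $E_x\ell(x_t)=O(\sqrt t)$.

(a) For $M\ge\ell_*+1$ let $f_M=(\ell+e^{-\ell/8}-M)^+\le\ell$. This function vanishes on $\{\ell\le\ell_*\}$. By (\ref{lamperti}) and Jensen's inequality, $E_yf_M(x_m)-f_M(y)$ is nonnegative everywhere, and at least $ce^{-\ell(y)/8}\ge c|y|$ when $\ell(y)\ge M$. By Lemma \ref{irr}(a), for some $j$ the nonnegative function $E_yf_{M+1}(x_{jm})-f_{M+1}(y)$ is at least $c$ on $\{\ell\le M,\ |y|\le D\}$. Evaluate both functions at $y=x_t$, take expectations and sum over $t\le n$. Both sums telescope and are $O(\sqrt n)$.

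(b) Let $\Sigma_n=\sum_{k<n}P_x(L_k\le\ell_*)$. The drift of $L-G$ is nonpositive above $\ell_*$ and bounded elsewhere, so $E_xL_n\le\ell(x)+1+C\Sigma_n$. Similarly, $E_xL_n^2\ge cn-C\Sigma_n$. If $\Sigma_n\le\sqrt n$ and $n$ is large, H\"older's inequality gives
$$
E_xL_n\ge(E_xL_n^2)^{3/2}(E_xL_n^4)^{-1/2}\ge c\sqrt n .
$$
So in either case $\Sigma_n\ge c\sqrt n$ for large $n$.

(c) Let $h=n^{1/3}$. We may assume $\ell_*<\ell(x)<h$. Let $\tau'$ be the first $k$ with $L_k\ge h$. The process $L-G+1$ is a nonnegative supermartingale until $\tau$, so $P_x(\tau'<\tau)\le(\ell(x)+1)/h$. For $\theta=\min(\tau,\tau',n)$, the last inequality in (\ref{lamperti}) gives
$$
cE_x\theta\le E_xL_\theta^2\le2h^2+2E_x\max_{k<n}(L_{k+1}-L_k)^2\le 2h^2+C\log^2(n+1)\le Ch^2 .
$$
Hence $P_x(\theta=n)\le Cn^{-1/3}$, and (c) follows.

(d) Let $D\geq1$ and $\omega(D)=\sup_{|y|\le1}P_y(|x_m|>D)$. Then $\omega(D)\to0$ as $D\to\infty$. If $\ell(y)>\ell_*$, the event $|x_m|>D$ forces $L_1=0$, so it also has probability at most $Ce^{-\ell(y)/2}$. Its probability is therefore at most $C\omega(D)^{1/2}e^{-\ell(y)/8}$. Since $G\le1$, the first inequality in (\ref{lamperti}) gives $E_x\sum_{n<\tau}G_n\le C$. Thus $P_x(|x_{\tau m}|>D)\le C\omega(D)^{1/2}$. Take $K=\{\ell\le\ell_*,\ |y|\le D\}$ with $D$ large. $\Box$

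\begin{lemma}\label{generic}
For each $(p,q)$, almost every parameter vector satisfying Condition \ref{stat} satisfies Condition \ref{gen}.
\end{lemma}

\textbf{Proof.} Let $m\geq2$. The numbers $\psi_k^\pm$ and the determinants in Condition \ref{gen} are polynomials in the parameters, and none vanishes identically. For $\psi_k^\pm$, let only $\gamma_1$ and $\beta_1$ be nonzero. For the determinants, let only $\gamma_m$ be nonzero if $m=p$, and only $\gamma_1$ and $\beta_m$ if $m=q$. So all of them are nonzero almost everywhere.

Simple roots are local coordinates on the space of polynomials. Hence, almost everywhere, the nonzero eigenvalues of $B$ are simple and only conjugate ones have equal moduli. Then $\|B^k\|\le C\rho^k$. Since $v_s$ is cyclic for $B$ and (\ref{obs}) holds, the leading eigenvalues enter $\psi_k^s$ with nonzero coefficients.

If some $\psi^s_k$ is negative, then $\psi^s$ is adverse, because no term vanishes. Otherwise all terms are positive. A negative or non-real leading eigenvalue would produce sign changes, so the leading eigenvalue is $\rho$. Then $\psi_k^s/\rho^k$ has a positive limit, and $\psi^s$ is positive. $\Box$

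\end{document}
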